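# THE MINSUM-MAXMIN PATH PROBLEM REQUIRES $m^{3/2-o(1)}$ ADDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hansen solved the MINSUM-MAXMIN path problem on $n$ vertices and $m$ arcs in $O(m^2\log n)$ operations. For $n\le m\le n^2$, instances with real lengths are constructed on which any algorithm that forms the lengths of the efficient paths by additions, without subtraction, needs $mn^{1/2-o(1)}$ additions. No complexity hypothesis is used. For circuit-free graphs and for undirected graphs, $m\sqrt n\,(\log m)^{O(1)}$ additions and comparisons are shown to suffice when other work is not counted. The comparison-addition complexity of the problem on these two classes is therefore $m^{3/2\pm o(1)}$. A lower bound of $m^{3/2-o(1)}$ additions is also obtained for MINSUM-MINSUM with unit costs.

## 1. INTRODUCTION

The time needed to move a convoy or a message along a route depends on the length of the route and on the capacity of its narrowest arc, see Moore [13]. Hansen [7] called the search for all efficient compromises between these two criteria the MINSUM-MAXMIN problem. There are at most $m$ compromises, and his Algorithm 2 finds them in $O(m^2\log n)$ operations, by adding and comparing weights. Like the later method of Martins [12], it may spend one shortest path computation on each. The data and the efficient values together amount to only $O(m)$ numbers. One may therefore ask whether a better reuse of labels could give a nearly linear algorithm.

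The known evidence against this is conditional. It concerns the closely related task of following one distance while arcs are inserted or deleted. Probst Gutenberg, Vassilevska Williams and Wein [18] obtain a time bound of $m^{2-o(1)}$ on sparse graphs from the $k$-cycle hypothesis. Saha, Vassilevska Williams, Xu and Ye [19] obtain it at all densities from the minimum-weight 4-clique hypothesis, and for combinatorial algorithms from an unweighted version. For polynomially bounded integer weights, the weighted hypothesis is now refuted by the subcubic all-pairs algorithm of Alman and Vassilevska Williams [1].

Unconditional polynomial bounds exist for other path problems, see Karger, Koller and Phillips [11], Guérin and Orda [6], and Hershberger, Suri and Bhosle [8]. They assume that only lengths of paths are compared. In the comparison-addition model, where arbitrary sums may be formed and compared (see Pettie and Ramachandran [17]), I know of no earlier bound for MINSUM-MAXMIN beyond that for sorting.

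This paper proves an unconditional bound of $mn^{1/2-o(1)}$ in that model, and shows that its exponent is exact for circuit-free and for undirected graphs. The efficient paths of the example follow the lines of a plane over a finite field. Coppersmith and Elkin [3] used lines of the real plane as unique shortest paths. That construction gives $n^{4/3}$ incidences for $n$ paths and spends about one arc on each, so it forces no more additions than there are arcs. Two devices overcome these limits here. Capacities carry out the reduction modulo a prime, and a very small parametric graph offers many slopes at once.

The model is defined in section 2 and the parametric graph is built in section 3. The lower bounds are proved in section 4 and the upper bound in section 5. Section 6 lists what remains open.

## 2. PATH PROBLEMS AND THEIR OPERATIONS

Let $G=(X,U)$ be a graph with $n$ vertices, $m$ arcs, an initial vertex $s$ and a terminal vertex $t$. Graphs are directed unless otherwise stated, and may have parallel arcs unless they are called *simple*. Paths are elementary. Each arc $e$ has a non-negative *length* $d(e)$ and a second non-negative weight $c(e)$.

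In both problems below, the first criterion is to minimise the total length $d(P)$ of a path $P$ from $s$ to $t$.

MINSUM-MAXMIN. The second criterion is to maximise the *capacity* $\min_{e\in P}c(e)$.

MINSUM-MINSUM. The second criterion is to minimise the *cost* $\sum_{e\in P}c(e)$.

A path is *efficient* if no path is as good for both criteria and better for one. A *minimal complete set* contains one efficient path for each pair of values taken by efficient paths. Call a path *indispensable* if every other path is strictly worse for at least one criterion. Such a path belongs to every minimal complete set.

A *comparison-addition algorithm* starts with registers holding the weights and the number 0. An *addition* writes the sum of two registers into a new one. A *comparison* returns the sign of the difference of two registers. All other computation is free, but has no access to the weights. At the end, the algorithm gives a minimal complete set and, for each of its paths, a register holding the length. The algorithms of [7] and [12] for MINSUM-MAXMIN are of this kind.

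The following counting argument goes back to Nechiporuk [16]; see also Jukna and Sergeev [9].

**Lemma 1.** *Suppose that an instance with integer weights $c$ has $p$ indispensable paths. Suppose that some arcs are marked, that each of these paths contains $q$ marked arcs, and that any two share at most one marked arc. Then there is an arbitrarily small increase of the lengths after which every correct run of a comparison-addition algorithm makes at least $p(q-1)$ additions.*

*Proof.* Indispensability depends on finitely many strict inequalities, so it survives a small perturbation. Choose one which makes 1 and the $m$ lengths linearly independent over the rationals.

Let $P$ be one of the $p$ paths, and unfold the computation of $d(P)$ into a binary tree. By independence, the length of each arc of $P$ occurs at exactly one leaf, and no other length occurs. Exactly $q-1$ nodes have a marked leaf below each of their two children. These nodes have different sets of marked leaves, so they represent different additions. Each of these sums involves at least two marked arcs of $P$, so it cannot occur in the tree of another of the $p$ paths. ∎

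Note that the proof does not count comparisons. It applies to randomised algorithms, and even to an algorithm which is told the efficient paths in advance.

## 3. A SMALL GRAPH WITH MANY SLOPES

In this section each arc has a length $d$ and a non-negative integer *displacement* $h$, both additive along paths. Carstensen [2] showed that the minimiser of $d-\lambda h$ can change a superpolynomial number of times as $\lambda$ varies. The idea used below, of recording a sum of digits in the current vertex and charging its product with the next digit, comes from the versions of her construction by Mulmuley and Shah [14] and by Gajjar and Radhakrishnan [5]. An additional property is needed here: the number of minimisers must be close to the range of their displacements.

**Lemma 2.** *Let $r\ge1$ and $N\ge2$ be integers, and let $K=2^{r+2}N$. There is a simple circuit-free graph $\Gamma$, with a source, a sink, non-negative lengths and at most $4^rN^2$ arcs, and a set $\Sigma$ of $N^r$ integers in $[0,(2K)^r)$, with the following properties.*

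*a) All paths from source to sink have the same number of arcs.*

*b) For each $\sigma\in\Sigma$ there is a real $\lambda_\sigma$ such that $d-\lambda_\sigma h$ has a unique minimiser $Q_\sigma$ among these paths, and $h(Q_\sigma)=\sigma$.*

*Proof.* Let $R=2^r-1$. For $1\le u\le R$, let the *type* $\nu(u)\in\{0,\dots,r-1\}$ be the exponent of the largest power of 2 dividing $u$. Put

$$\kappa_u=K^{r-1-\nu(u)},\qquad \kappa_0=\kappa_{R+1}=0,\qquad \gamma_u=\kappa_{u-2^{\nu(u)}}-\kappa_{u+2^{\nu(u)}}.$$

The two indices in $\gamma_u$ are consecutive multiples of $2^{\nu(u)+1}$. Hence

$$|\gamma_u|\le \kappa_u/K, \tag{1}$$

and, by telescoping,

$$\sum_{v>u,\ \nu(v)=i}\gamma_v=\kappa_u\qquad\text{for every } i<\nu(u). \tag{2}$$

The vertices of $\Gamma$ are a sink and the integer pairs $(u,p)$ with $0\le u\le R$ and $0\le p\le u(N-1)$. The source is $(0,0)$. For $1\le u\le R$ and each digit $z\in\{0,\dots,N-1\}$, an arc goes from $(u-1,p)$ to $(u,p+z)$, with

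$$h=\kappa_uz,\qquad d=K^{-\nu(u)}\left(\tfrac12\kappa_uz^2+\gamma_u\,p\,z\right).$$

Every vertex $(R,p)$ is joined to the sink by an arc with $h=d=0$. There are at most $R^2N^2+RN\le4^rN^2$ arcs, and a) holds. Because of a), a constant can be added to all lengths at the end to make them non-negative.

A path corresponds to a sequence of digits $z_1,\dots,z_R$. Fix digits $a_0,\dots,a_{r-1}$, put $\lambda=\sum_j a_jK^{-j}$, and consider any minimiser of $d-\lambda h$. We show by induction on $j$ that $z_u=a_j$ for every $u$ of type $j$.

Assume this for the types below $j$, and fix $u$ of type $j$. As a function of $z_u$ alone, the objective is $\frac12K^{-j}\kappa_uz_u^2+Az_u$ plus a constant, where

$$A=-\lambda\kappa_u+K^{-j}\gamma_u\sum_{v<u}z_v+\sum_{v>u}K^{-\nu(v)}\gamma_vz_v .$$

By (2) and the induction hypothesis, the terms with $v>u$ and $\nu(v)<j$ add up to $\kappa_u\sum_{i<j}a_iK^{-i}$. The two sums have fewer than $R$ other terms. By (1), each of them has absolute value at most $K^{-j}\kappa_uN/K$. Moreover,

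$$0\le\lambda-\sum_{i\le j}a_iK^{-i}\le 2NK^{-j-1}.$$

Therefore $A=-K^{-j}\kappa_u(a_j+\eta)$ with $|\eta|\le(R+2)N/K<1/2$. The only integer minimising this quadratic is $z_u=a_j$, which completes the induction.

The minimiser is thus unique. There are $2^{r-1-j}$ indices of type $j$, so its displacement is $\sum_j a_j(2K)^{r-1-j}$. These $N^r$ numbers are distinct and smaller than $(2K)^r$. They form $\Sigma$. ∎

*Example.* For $r=N=2$, before the constant is added,

$$h=32z_1+z_2+32z_3,\qquad d=16z_1^2+z_2^2/64+16z_3^2+(z_1+z_2)z_3.$$

For $\lambda=0,\ 1/32,\ 1,\ 33/32$, the minimisers are $000$, $010$, $101$ and $111$. Their displacements are 0, 1, 64 and 65.

## 4. LOWER BOUNDS

Apply lemma 2 with $N=2^{r^2}$, and choose a prime $q$ between $(2K)^r$ and $2(2K)^r$. Then

$$\Sigma\subset\{0,\dots,q-1\},\qquad |\Sigma|=2^{r^3},\qquad q=2^{r^3+O(r^2)},$$

and $\Gamma$ has $2^{O(r^2)}$ arcs.

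The paths to be constructed cross $q$ stages and climb by $\sigma$ in each. To remain in a narrow strip, they drop by $q$ at a well-spread set of places. This set only grows with $\sigma$, which allows capacities to control it.

If $i=\sum_l b_l2^l$ in binary, let $\varphi(i)=\sum_l b_l2^{-l-1}$. This is the van der Corput sequence. Let $\beta(i,\sigma)$ be the number of $j\in\{0,\dots,i-1\}$ with $\varphi(j)<\sigma/q$. For $0\le i\le q$,

$$|\beta(i,\sigma)-i\sigma/q|\le\log_2q+1. \tag{3}$$

Indeed, $\{0,\dots,i-1\}$ splits into at most $\log_2q+1$ aligned dyadic intervals. On such an interval of $2^l$ integers, $\varphi$ takes one value in each interval $[k2^{-l},(k+1)2^{-l})$ with $0\le k<2^l$. Each dyadic interval therefore contributes an error of at most 1.

Let $Y$ be the set of integers of absolute value at most $q(\log_2q+3)$, called *heights*. Let $M$ exceed $q$ times the greatest length of a path in $\Gamma$. Define a graph $F_r$ as follows. Lengths not specified are 0, and capacities not specified are $q^2$.

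a) *Stages.* For $0\le i<q$, there is a vertex $(i,v,y)$ for each vertex $v$ of $\Gamma$ and each $y\in Y$. Each arc $e=(v,v')$ of $\Gamma$ gives an arc of length $d(e)$ from $(i,v,y)$ to $(i,v',y+h(e))$, whenever both heights belong to $Y$. There are also vertices $(q,\text{source},y)$ for $y\in Y$.

b) *Gates.* For $0\le i<q$, gate $i$ consists of the following arcs leaving the vertices $(i,\text{sink},y)$. A *straight* arc goes to $(i+1,\text{source},y)$ and has capacity
$$c_i=q\lfloor q\varphi(i)\rfloor+q-1 .$$
If $y-q\in Y$, a *bent* arc of length $M$ goes to $(i+1,\text{source},y-q)$.

c) *Entries and exits.* For $\sigma\in\Sigma$ and $0\le b<q$, put $\tau=q\sigma+b$. Entry $\tau$ is a path of two arcs, through a new vertex, from $s$ to $(0,\text{source},b)$. Exit $\tau$ is a similar path from $(q,\text{source},\,b+q\sigma-q\beta(q,\sigma))$ to $t$. Each has total length $M\tau$ and capacity $\tau$.

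The graph $F_r$ is simple and circuit-free, and has $2^{2r^3+O(r^2)}$ arcs. Mark the arcs of the gates.

**Lemma 3.** *For each of the $q|\Sigma|$ values of $\tau$, there is a unique shortest path $P_\tau$ among the paths of capacity at least $\tau$, and its capacity is $\tau$. Each $P_\tau$ contains $q$ marked arcs, and any two share at most one.*

*Proof.* Let $\tau=q\sigma+b$. The straight arcs of gate $i$ have capacity less than $\tau$ exactly when $\varphi(i)<\sigma/q$. Call these gates *closed*.

Let $P_\tau$ use entry $\tau$, follow $Q_\sigma$ in every stage, and take a bent arc exactly at the closed gates. It reaches stage $i$ at height $b+i\sigma-q\beta(i,\sigma)$, and climbs by less than $q$ within the stage. By (3), all its heights belong to $Y$. It ends with exit $\tau$ and has capacity $\tau$.

Consider any path of capacity at least $\tau$, with entry $\tau'$, exit $\tau''$ and $k$ bent arcs. Let $Q^0,\dots,Q^{q-1}$ be the paths of $\Gamma$ which it follows in the stages. Its length is

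$$M(\tau'+\tau''+k)+\sum_i d(Q^i),\qquad\text{where } 0\le\sum_i d(Q^i)<M .$$

Necessarily $\tau',\tau''\ge\tau$, and the path bends at every closed gate. If it is no longer than $P_\tau$, it therefore has $\tau'=\tau''=\tau$ and bends nowhere else. Its first and last heights then give $\sum_i h(Q^i)=q\sigma$. By lemma 2,

$$\sum_i d(Q^i)=\sum_i\big(d(Q^i)-\lambda_\sigma h(Q^i)\big)+\lambda_\sigma q\sigma\ \ge\ q\,d(Q_\sigma),$$

with equality only if every $Q^i$ is $Q_\sigma$. The path is thus $P_\tau$.

Finally, $P_\tau$ enters gate $i$ at a height congruent to $b+(i+1)\sigma$ modulo $q$. As $q$ is prime, two different pairs $(\sigma,b)$ give the same residue for at most one $i\in\{0,\dots,q-1\}$. ∎

**Theorem 1.** *For all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, there is a MINSUM-MAXMIN instance with real lengths, at most $n$ vertices and at most $m$ arcs, on which every correct run of a comparison-addition algorithm makes at least*

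$$m\sqrt n\,/\,2^{O((\log n)^{2/3})}$$

*additions. The graph may be chosen in any one of these classes: simple directed graphs; simple undirected graphs; circuit-free graphs with parallel arcs allowed. For $m=n$, it may be chosen simple, circuit-free and of maximum degree three.*

*Proof.* The paths $P_\tau$ are indispensable. Lemmas 1 and 3 give a bound of $q|\Sigma|(q-1)\ge2^{3r^3}$ additions for a perturbation of $F_r$. We make three modifications before perturbing.

*Degrees.* Delete isolated vertices. Replace every other vertex by a directed path with one vertex for each incident arc, attaching the incoming arcs before the outgoing ones. The new arcs have length 0 and capacity $q^2$. The paths from $s$ to $t$ correspond bijectively to the old ones, the degrees are at most three, and the number of arcs is at most tripled.

Let $2^{2r^3+Cr^2}$, with $C$ constant, bound the resulting number of arcs. Choose the largest $r$ for which this is at most $n/10$. Then $r=O((\log n)^{1/3})$ and $2^{3r^3}\ge n^{3/2}/2^{O(r^2)}$. This proves the last assertion of the theorem.

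*Orientation.* Number the vertices in a topological order $\pi$, and add $Z(\pi(v)-\pi(u))$ to the length of each arc $(u,v)$, with $Z$ large. All lengths become positive. All directed paths from $s$ to $t$ gain the same amount, while a path using an arc backwards gains at least $2Z$ more. Lemma 3 now remains true if orientations are ignored.

*Density.* Take $g=\lfloor m/(40n)\rfloor+1$ copies of this graph on the same vertices. In copy $j$, add $j(q^2+1)$ to every capacity. Scale the lengths of each copy so that each of its arcs is longer than all the arcs of the earlier copies together.

A path of capacity at least $\tau+j(q^2+1)$ cannot use a copy earlier than $j$. A shortest such path does not use a later one. Hence the $g$ copies of the paths $P_\tau$ are all indispensable. Different copies share no arc, so lemma 1 gives $g\,2^{3r^3}$ additions. This is the required bound, in a circuit-free graph.

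To remove parallel arcs, use the theorem of Sauer and Spencer [20]: two simple undirected graphs on $n'$ vertices, with maximum degrees satisfying $2\Delta\Delta'<n'$, can be placed edge-disjointly on the same vertices. Take $n'=\lfloor n/2\rfloor$ and place the copies one at a time. This is possible because $2\cdot3\cdot3(g-1)\le 18n/40<n'$.

Join new terminals $s$ and $t$ to the terminals of each copy by paths of two arcs through new vertices. Regard these arcs as part of that copy, with initial length 0 and capacity $q^2$, and adjust the weights as above. The graph is simple and has at most $n$ vertices and $m$ arcs. The same argument applies, with or without orientations. ∎

Note that the arcs may be inserted, or deleted, in order of capacity. Theorem 1 therefore also bounds the additions needed to report the distance from $s$ to $t$ after each insertion, or after each deletion, even when the sequence is known in advance.

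The construction extends to the simplest case of MINSUM-MINSUM, in which all costs are 1. A minimal complete set then has fewer than $n$ paths, and the Bellman-Ford recurrence finds it in $O(nm)$ operations.

**Theorem 2.** *For all sufficiently large $m$, there is a MINSUM-MINSUM instance with real lengths and unit costs, on a simple circuit-free graph with at most $m$ arcs, on which every correct run of a comparison-addition algorithm makes at least $m^{3/2}/2^{O((\log m)^{2/3})}$ additions.*

*Proof.* Start from $F_r$ and discard the capacities. Replace $s$ by a chain of $q^2$ arcs of length 0. Let entry $\tau$ leave this chain after $q^2-\tau$ arcs, and give it length $M\tau(\tau+1)$. Treat $t$ and the exits symmetrically. Subdivide each straight arc once, keeping its first half marked. Give the bent arcs of gate $i$ length $M(2c_i+2)$.

A path with entry $\tau'$ and exit $\tau''$ now has a cost equal to a constant, minus $\tau'+\tau''$, plus the number of gates which it crosses straight. Fix $\tau$. Up to a constant, its length plus $M(2\tau+1)$ times its cost is

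$$M\Big[(\tau'-\tau)^2+(\tau''-\tau)^2+\sum_i w_i\Big]+\sum_i d(Q^i),$$

where $w_i=2\tau+1$ if it crosses gate $i$ straight, and $w_i=2c_i+2$ otherwise.

The bracket is an integer. It is smallest exactly when $\tau'=\tau''=\tau$ and the path bends at just those gates with $c_i<\tau$. As in lemma 3, the path corresponding to $P_\tau$ is then the unique minimiser of the whole expression. A unique minimiser of a positive combination of the criteria is indispensable. Apply lemma 1, and choose $r$ as in theorem 1, with $m$ in place of $n$. ∎

## 5. A MATCHING UPPER BOUND

In this section $G$ is circuit-free or undirected, and $m\ge n$. Sort the arcs as $e_1,\dots,e_m$ by non-increasing capacity. Let $G_\tau$ consist of the first $\tau$ arcs, with $G_\tau=G$ for $\tau>m$.

Break ties by giving $e_i$ the length $d(e_i)+\varepsilon2^i$, with $\varepsilon>0$ sufficiently small. Lengths are then positive, and distinct sets of arcs have distinct lengths. This requires no operation on weights, since a tie between two known walks is resolved from the indices of their arcs.

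Call a path a *geodesic* if it is the shortest path between its ends in some $G_\tau$. There are at most $(m+1)n^2$ geodesics. The next lemma shows that all their lengths can be made cheap to obtain. It uses the recursive division of time familiar from offline algorithms, see Eppstein [4]. The use of nearest neighbours in undirected graphs follows Shi and Spencer [21] and Nanongkai [15].

**Lemma 4.** *There is a sequence of $O(m\sqrt n\log^2m)$ additions such that the length of every geodesic, as a formal sum of arc lengths, is the sum of $O(\sqrt n\log^2m)$ of the resulting registers.*

*Proof.* Let $k=\lceil\sqrt n\,\rceil$, and choose $J$ with $n\le2^J<2n$. A *block* is an interval of integers $I=(a,a+2^j]$, where $0\le j\le J$, $0\le a<m$ and $2^j$ divides $a$. For $j<J$, its *parent* $I'$ is the block of twice its size which contains it. The blocks of each size have total size at most $3m$.

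*Cutting the geodesics.* Choose an integer $\rho=O(\log m)$ with $(3/4)^\rho(m+1)n^3<1$. We define a set of vertices $X_I$ for each block. For the largest blocks, put $X_I=X$.

Given $X_{I'}$, a random subset of $\lceil|X_{I'}|/4\rceil$ of its vertices misses any given $\rho$ of them with probability at most $(3/4)^\rho$. So some such subset meets every run of $\rho$ successive vertices of $X_{I'}$ on every geodesic. Let $X_I$ be this subset together with the ends of the arcs $e_i$, $i\in I$. Then $X_I\subset X_{I'}$, and $|X_I|\le6|I|$ by induction.

Cutting a geodesic at its vertices in $X_I$ divides it into *$I$-pieces*. Each $I$-piece consists of at most $\rho$ $I'$-pieces.

For $I=(a,a+2^j]$, an *$I$-link* is a shortest path of $G_a$ whose ends, and no other vertices, belong to $X_I$. Let $P$ be a shortest path of $G_\tau$, with $a\le\tau\le a+2^j$. Every $I$-piece of $P$ with both ends in $X_I$ is a single arc or an $I$-link. Indeed, both ends of any arc of $G_\tau$ outside $G_a$ belong to $X_I$.

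*Near and far links.* If $G$ is circuit-free, fix a topological order. Call an $I$-link from $x$ to $y$ *near* if $y$ is among the $k$ vertices of $X_I$ which follow $x$.

If $G$ is undirected, let $B(x)$ consist of the $k$ vertices of $X_I$ nearest to $x$ in $G_a$, or of all reachable ones if there are fewer. Call the link *near* if $y\in B(x)$ or $x\in B(y)$.

Other links are *far*. In both cases there are at most $k|X_I|$ near links, a path and its reverse being identified. We claim that

$$P\text{ has at most }1+4|X_I|/k\text{ far links among its }I\text{-pieces}. \tag{4}$$

In the circuit-free case this is immediate, since each far link advances more than $k$ places in $X_I$.

In the undirected case, let $L_1,\dots,L_f$ be the far links in their order on $P$, with $L_i$ going from $x_i$ to $y_i$. The set $B(x_i)$ has $k$ vertices, all at distance less than $d(L_i)$ from $x_i$ in $G_\tau$. The same holds for $y_i$.

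Suppose that $d(L_l)\le d(L_{l-1})$. For $i\le l-2$, the distance from $x_i$ to $x_l$ is at least $d(L_i)+d(L_{l-1})$, so $B(x_i)$ and $B(x_l)$ are disjoint. A vertex thus lies in $B(x_l)$ for at most two indices $l$ of this kind, and there are at most $2|X_I|/k$ such indices. Reversing $P$ shows that at most $2|X_I|/k$ indices satisfy $d(L_{l-1})\le d(L_l)$. Every $l\ge2$ is of one of the two kinds, and (4) follows.

*The additions.* Single arcs are regarded as *stored* for every block. Proceeding from large blocks to small ones, store an $I$-link if it is near and all its $I'$-pieces are stored. Its length is obtained with fewer than $\rho$ additions. The total is at most $18mJk\rho$.

*Representing a geodesic.* Let $P$ be a shortest path of $G_\tau$, where $1\le\tau\le m$, and let $I_0\subset\dots\subset I_J$ be the blocks containing $\tau$. Let $f_j$ count the $I_j$-pieces of $P$ which are not stored. All $I_J$-pieces are single arcs, so $f_J=0$.

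An unstored $I_j$-piece is one of the two end pieces, or is a far link, or contains an unstored $I_{j+1}$-piece. By (4),

$$f_j\le f_{j+1}+3+24\cdot2^j/k .$$

Hence every $f_j$ is $O(\sqrt n)$.

Start with the $I_0$-pieces of $P$, of which there are at most seven. For $j=0,\dots,J-1$, replace each unstored piece in hand by its $I_{j+1}$-pieces. This ends with at most $7+\rho\sum_jf_j=O(\sqrt n\log^2m)$ pieces, all stored. ∎

It remains to discover the geodesics. They are found in rounds $j=0,\dots,\lceil\log_2n\rceil$.

If $G$ is circuit-free, divide the topological order into consecutive intervals of $2^j$ vertices. A shortest path of $G_\tau$ is *$j$-local* if its ends lie in the same interval.

If $G$ is undirected, let $B_j(x)$ consist of the $2^j$ vertices nearest to $x$ in $G_\tau$, including $x$, or of all reachable ones if there are fewer. A shortest path from $x$ to $y$ is *$j$-local* if $y\in B_j(x)$ or $x\in B_j(y)$.

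**Lemma 5.** *A $(j+1)$-local path of $G_\tau$ is a concatenation of at most nine arcs or $j$-local paths of $G_\tau$.*

*Proof.* In the circuit-free case, the path passes at most once from the first half of its interval to the second. Three parts suffice.

In the undirected case, orient the path from $x$ to $y$ so that $y\in B_{j+1}(x)$. Put $x_1=x$. Let $x_{i+1}$ be the first vertex after $x_i$ for which the subpath from $x_i$ is not $j$-local. This subpath consists of a $j$-local path and one arc. If $x_6$ does not exist, nine parts suffice.

Suppose that $x_6$ exists. For $i=1,3,5$, the set $B_j(x_i)$ has $2^j$ vertices. They are nearer to $x_i$ than $x_{i+1}$ is, and also nearer than $x_{i-1}$ is when $i>1$. As the path is shortest, these three sets are disjoint, and all their vertices are nearer to $x$ than $y$ is. They put $3\cdot2^j$ vertices in $B_{j+1}(x)$, which is impossible. ∎

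The comparisons are economised by a theorem of Kane, Lovett and Moran [10], used in the following form. *Let $H\subset\mathbb Z^m$ be a finite set of vectors of $\ell_1$-norm at most $W$. There is a decision tree of depth $m(\log(2mW|H|))^{O(1)}$ which determines, for any $d\in\mathbb R^m$, the signs of all $\langle h,d\rangle$, $h\in H$. Each query asks for the sign of $\langle h,d\rangle$ or of $\langle h-h',d\rangle$, with $h,h'\in H$.*

**ALGORITHM : MINSUM-MAXMIN WITH FEW ADDITIONS AND COMPARISONS.**

a) *Initialisation.* Sort the capacities and set $j=0$. The 0-local paths have no arcs.

b) *Preparation of sums.* By exhaustive search, find a sequence of additions which satisfies the bounds of lemma 4 for the known $j$-local paths of all the $G_\tau$. Carry it out. If $2^j\ge n$, go to d).

c) *Extension of the paths.* For each $\tau$, call *candidates* the walks formed of at most nine arcs or $j$-local paths of $G_\tau$. Let $H$ contain the differences of their arc-multiplicity vectors. Run the decision tree for $H$, answering its queries with the prepared sums. Deduce the $(j+1)$-local paths, increase $j$ by one, and return to b).

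d) *Output.* For each capacity value, in decreasing order, consider the graph of the arcs with at least that capacity. Form the length of its shortest path from $s$ to $t$, if there is one. Output this path if it is the first, or if its unperturbed length is smaller than the preceding one.

**Theorem 3.** *On circuit-free graphs and on undirected graphs with $m\ge n$, the algorithm finds a minimal complete set for MINSUM-MAXMIN, together with its lengths, using $m\sqrt n\,(\log m)^{O(1)}$ additions and comparisons of weights.*

*Proof.* The search in step b) involves only known sets of arcs, so it uses no operation on weights. It succeeds because the sequence of lemma 4 serves all geodesics.

After step c), the order of the candidates is known. By lemma 5, every $(j+1)$-local path is a candidate, and so it is the best candidate between its ends. In the circuit-free case this identifies the paths sought.

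In the undirected case, the best candidate from $x$ to $y$ never underestimates the distance, and it is exact for $y\in B_{j+1}(x)$. The $2^{j+1}$ smallest finite estimates, or all of them if there are fewer, therefore identify $B_{j+1}(x)$ and its paths.

When $2^j\ge n$, all geodesics are known. Step d) retains one path for each capacity at which the least length strictly decreases. These paths form a minimal complete set.

There are $O(\log n)$ rounds. In each, $|H|=m^{O(1)}$ and the vectors of $H$ have norm at most $18n$. The decision tree thus makes $m(\log m)^{O(1)}$ queries. A query compares two sums involving at most four candidates in all, and costs $O(\sqrt n\log^2m)$ additions and one comparison. Steps a), b) and d) are within the same total bound. ∎

Theorem 3 is not a bound on running time, since the searches in the algorithm are expensive. It shows that no argument counting only additions and comparisons can raise the exponent of theorem 1 on these two classes.

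For arbitrary directed graphs, one may instead double the permitted number of arcs in each round and sum the candidates arc by arc. This gives $mn(\log m)^{O(1)}$ additions and comparisons.

## 6. CONCLUSIONS

No reuse of labels can make Hansen's Algorithm 2 nearly linear as long as lengths are formed by addition. Even with the efficient paths given, summing them may require $m^{3/2-o(1)}$ operations. This remains true for circuit-free graphs of maximum degree three, so bounding the degrees, one of the restrictions suggested in [7], does not remove the obstacle. For undirected graphs, and for circuit-free graphs with parallel arcs allowed, the comparison-addition complexity is $mn^{1/2\pm o(1)}$ throughout the range $n\le m\le n^2$.

Several questions remain open. For directed graphs with circuits, the bounds obtained are $mn^{1/2-o(1)}$ and $mn(\log m)^{O(1)}$. The lower bounds do not cover algorithms which form lengths by subtraction or by operations on their digits, and the examples are not planar. Finally, it is not known whether the count of theorem 3 can be approached in actual running time.
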